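\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hL}{\widehat L}
\newcommand{\hw}{\widehat w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}

\title{A Logarithmic Barrier to Benign Overfitting in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

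\begin{document}
\maketitle

\begin{abstract}
Overparameterized linear models can fit noisy labels and still predict well, but in the standard infinite-dimensional examples the excess risk vanishes only logarithmically. We prove that this is unavoidable. Fix any distribution on a separable Hilbert space with finite second moments and noisy labels. For every learning rule whose output lies in the span of the training inputs, the expected risks at sample size $n$ satisfy
\[
\sum_{n\ge1}\frac{(\text{training risk})_n+(\text{excess risk})_n}{n}=\infty .
\]
These rules include stochastic gradient descent (SGD) with arbitrary stepsizes, momentum, passes and averaging, and all methods based on a fixed kernel. None of them can make both risks $O(1/\log^{1+a}n)$ for any $a>0$. The condition is exact: every regular rate $\varepsilon_n$ with $\sum_n\varepsilon_n/n=\infty$ is attained by minimum-norm interpolation on a Gaussian problem. For ridge regression, and for gradient descent and with-replacement SGD on bounded inputs, any fixed amount of overfitting already forces the series of excess risks to diverge. One-pass SGD with a fixed stepsize does not overfit at all in the limit. Under a fourth moment condition we also obtain a lower bound at every sample size, in terms of the full covariance spectrum. The lower bounds rest on one deterministic inequality, which limits how much the ridge leverage of a data point can fall when the sample is doubled.
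\end{abstract}

\section{Introduction}

Models trained by SGD often fit noisy labels and predict well nonetheless. Linear regression is the simplest setting in which this \emph{benign overfitting} can be proved. \citet{bllt} determined when it occurs for the minimum-norm interpolator, assuming independent sub-Gaussian coordinates. \citet{zou} gave matching excess risk bounds for one-pass SGD under fourth moment conditions. In both papers, the main example of benign overfitting with a fixed spectrum has eigenvalues like $1/(j\log^2 j)$ and a logarithmic learning curve. Spectra that decay faster give SGD polynomial rates, but in the experiments of \citet{zou} SGD then stops fitting the noise.

Is the slow rate a property of these examples, or of overfitting itself? The known infinite-dimensional lower bounds do not decide this, because they restrict the design, the kernel or the estimator. One might hope that a better feature map, combined with a better optimizer, could interpolate at a polynomial rate, as local smoothers with singular weights do \citep{brt}. We show that no such combination exists.

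\paragraph{Span rules for linear regression.}
Let $(x_i,y_i)_{i\ge1}$ be independent copies of $(x,y)$, where $x$ lies in a separable Hilbert space $\cH$ and $y\in\R$. The distribution does not depend on $n$. The population, training and excess risks are
\[
L(w)=\E(y-\ip wx)^2,\qquad
\hL_n(w)=\frac1n\sum_{i=1}^n(y_i-\ip w{x_i})^2,\qquad
\cE(w)=L(w)-\inf_{\cH}L .
\]
Fix an initial point $w_0\in\cH$. A \emph{span rule} is any procedure whose output $\hw_n$ lies in
\[
\cW_n=w_0+\spn(x_1,\dots,x_n).
\]
An SGD step adds a multiple of a training input to the iterate. So SGD is a span rule for any loss, stepsizes, momentum, batch size, data order, number of passes, averaging scheme and stopping rule, even if these are tuned by an oracle. So are gradient descent (GD), ridge regression and principal component regression. Taking $x$ to be a feature map covers every estimator $\sum_ia_i\kappa(x_i,\cdot)$ for a fixed bounded continuous kernel $\kappa$ on a separable metric space, including the neural tangent kernel on a sphere.

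\paragraph{The price of overfitting.}
We study the smallest total of training risk and excess risk that the span allows:
\begin{equation}\label{eq:J}
J_n=\E\inf_{w\in\cW_n}\big\{\hL_n(w)+\cE(w)\big\}.
\end{equation}
Every span rule has $\E\hL_n(\hw_n)+\E\cE(\hw_n)\ge J_n$. By convexity, so does every randomized rule whose conditional mean given the sample lies in $\cW_n$. With $w_0=0$ this includes all rotation-equivariant rules with integrable output, because the reflection in the span fixes the sample and hence the conditional mean. Benign interpolation requires $J_n\to0$, and we ask how fast this can happen.

\paragraph{Our contributions.}
The main result is that $\sum_nJ_n/n=\infty$ for every distribution with noisy labels (Theorem~\ref{thm:main}), and that this condition describes exactly which regular rates are attainable (Theorem~\ref{thm:upper}). It needs no independence of coordinates, concentration, spectral decay or well-specified model. There are three further results.
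\begin{enumerate}
\item With Gaussian noise the barrier holds almost surely. It also holds for the clipped square loss, up to a factor $\log\log n$. So it is not caused by rare samples or rare test points (Theorem~\ref{thm:as}).
\item Under the upper fourth moment condition of \citet{zou}, we bound $J_n$ from below at every $n$. This extends the variance lower bound of \citet{bllt} from one estimator to all span rules (Theorem~\ref{thm:spec}).
\item For ridge regression, GD and with-replacement SGD, the barrier applies as soon as the training risk stays a fixed amount below the noise level (Theorem~\ref{thm:filter}). For one-pass SGD with a fixed stepsize, that gap closes as $n$ grows (Proposition~\ref{prop:one}).
\end{enumerate}

\paragraph{Notation.}
Let $H=\E xx^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_j$, and put $T_k=\sum_{j>k}\lambda_j$. The operator $X:\cH\to\R^n$ has rows $x_1,\dots,x_n$, and $\mathbf y=(y_1,\dots,y_n)$. We write $K=XX^\top$ and $\Sigma_n=X^\top X$. For a matrix $A$, the symbols $\|A\|$, $\|A\|_F$, $s_j(A)$ and $A^\dagger$ denote its operator norm, Frobenius norm, singular values and pseudoinverse. Logarithms are natural.

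\section{Main Results}

We first state the barrier and the matching upper bound, and then compare them with what is known for particular estimators.

\subsection{The Price of Benign Overfitting}

The following assumption is in force throughout.

\begin{assumption}[Regularity and noise]\label{ass:basic}
$\E\|x\|^2<\infty$, $\E y^2<\infty$, and $\Var(y\mid x)\ge\sigma^2>0$ almost surely.
\end{assumption}

For $\mu>0$, define the \emph{mean ridge leverage}
\begin{equation}\label{eq:lev}
\ell_n(\mu)=\frac1n\,\E\tr\big[K(K+\mu I)^{-1}\big]\in[0,1].
\end{equation}
It is the average weight that ridge regression gives to a label when it predicts that same label.

\begin{theorem}[The logarithmic barrier]\label{thm:main}
Under Assumption~\ref{ass:basic}, for every $n\ge1$,
\[
J_n\ \ge\ \frac{\sigma^2}{6}\,\sup_{\mu>0}\big\{\ell_n(\mu)-\ell_{2n}(\mu)\big\},
\qquad\text{and}\qquad
\sum_{n=1}^\infty\frac{J_n}{n}=\infty .
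\]
In particular, there is no $a>0$ and no span rule for which both $\E\hL_n(\hw_n)$ and $\E\cE(\hw_n)$ are $O(1/\log^{1+a}n)$.
\end{theorem}

To fit the noise cheaply, a rule needs each training input to have a direction of its own, which test points barely share. As the sample grows, those directions become shared and the leverage falls. Theorem~\ref{thm:main} says that every such fall is paid for in risk. The theorem concerns the whole learning curve, and it does not exclude a small risk at particular sample sizes.

\paragraph{A matching upper bound.}
Call a positive sequence $(\varepsilon_n)$ \emph{regular} if it is nonincreasing, tends to zero, and $\sqrt n\,\varepsilon_n$ is eventually nondecreasing.

\begin{theorem}[Every divergent rate is attained]\label{thm:upper}
Let $(\varepsilon_n)$ be regular with $\sum_n\varepsilon_n/n=\infty$. There are a covariance $H$ of trace one and constants $C,n_0$ with the following property. Let $x\sim\cN(0,H)$ and $y=\ip{w^*}x+\sigma\zeta$, where $w^*\in\cH$ is arbitrary and $\zeta\sim\cN(0,1)$ is independent of $x$. For all $n\ge n_0$, the minimum-norm interpolator $\hw_n=X^\top K^{-1}\mathbf y$ satisfies
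\[
\hL_n(\hw_n)=0,\qquad \E\cE(\hw_n)\le C\big(\sigma^2+\|w^*\|^2\big)\,\varepsilon_n .
\]
\end{theorem}

Thus a regular rate is attained by some span rule on some noisy problem \emph{if and only if} $\sum_n\varepsilon_n/n=\infty$. For example, $1/(\log n\,\log\log n)$ is attainable and $1/(\log n\,(\log\log n)^2)$ is not. The interpolator in Theorem~\ref{thm:upper} is the limit of multi-pass SGD started at zero.

\paragraph{Rare events are not the cause.}
Let $f^*$ be the projection of $y$ onto the closure in $L^2$ of the linear functions of $x$, so that $\cE(w)=\E(\ip wx-f^*(x))^2$. Let $\hL^{\rm c}_n$ and $\cE^{\rm c}$ be the two risks with each squared error $u^2$ replaced by $\min\{u^2,\sigma^2\}$.

\begin{theorem}[Almost sure and clipped versions]\label{thm:as}
Suppose also that $y=\E[y\mid x]+\sigma\zeta$, with $\zeta\sim\cN(0,1)$ independent of $x$. With probability one, every sequence $w_n\in\cW_n$ satisfies
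\[
\sum_{n\ge1}\frac{\hL_n(w_n)+\cE(w_n)}{n}=\infty
\qquad\text{and}\qquad
\sum_{n\ge16}\frac{\log\log n}{n}\big(\hL^{\rm c}_n(w_n)+\cE^{\rm c}(w_n)\big)=\infty .
\]
\end{theorem}

The second statement rules out the rate $1/\log^{1+a}n$ for every loss that dominates a multiple of the clipped square, such as the absolute loss.

\paragraph{A bound at every sample size.}
For a bound in terms of the spectrum we use the following condition of \citet{zou}. Gaussian inputs satisfy it with $\alpha=3$.

\begin{assumption}[Fourth moment condition]\label{ass:fourth}
There is $\alpha\ge1$ such that $\E[(x^\top Ax)\,xx^\top]\preceq\alpha\tr(HA)\,H$ for every bounded positive semidefinite $A$.
\end{assumption}

\begin{theorem}[Full-spectrum lower bound]\label{thm:spec}
Under Assumptions~\ref{ass:basic} and~\ref{ass:fourth}, for every $n\ge1$ and every integer $0\le k\le n/(16\alpha)$ with $T_k>0$,
\[
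J_n\ \ge\ \frac{c\,\sigma^2}{\alpha^2n}\sum_j\min\Big\{1,\frac{n\lambda_j}{T_k}\Big\}^2,
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{corollary}[Example spectra]\label{cor:ex}
Under the same assumptions, the following hold for all large $n$, with constants that depend on $\alpha$ and the spectrum.
\begin{enumerate}
\item If $\lambda_j\asymp j^{-(1+r)}$ with $r>0$, or if $\lambda_j\asymp e^{-j}$, then $J_n\gtrsim\sigma^2$.
\item If $\lambda_j\asymp j^{-1}\log^{-\beta}(j+1)$ with $\beta>1$, then $J_n\gtrsim\sigma^2/\log n$.
\end{enumerate}
\end{corollary}

\subsection{Comparisons to OLS and One-Pass SGD}

\paragraph{Span rules vs.\ the minimum-norm solution.}
For a constant $b\ge1$, let $k^\star=\min\{k:T_k\ge bn\lambda_{k+1}\}$. When $k^\star$ is at most a small multiple of $n$, \citet{bllt} show that the variance of the minimum-norm interpolator has order
\[
\sigma^2\Big(\frac{k^\star}{n}+\frac{n\sum_{j>k^\star}\lambda_j^2}{T_{k^\star}^2}\Big).
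\]
We have $n\lambda_j/T_{k^\star}\ge1/b$ for $j\le k^\star$, and $n\lambda_j/T_{k^\star}\le1$ for $j>k^\star$. So Theorem~\ref{thm:spec} with $k=k^\star$ gives the same expression as a lower bound on $J_n$, without independent coordinates. In their setting, no span rule reduces this term by more than a constant factor, except by paying for it in training risk.

\paragraph{Span rules vs.\ one-pass SGD.}
With $k=0$, the bound of Theorem~\ref{thm:spec} is the noise variance term of \citet{zou} at a stepsize of order $1/\tr H$. For the three spectra of Corollary~\ref{cor:ex}, they prove the excess risk rates $n^{-r/(1+r)}$, $(\log n)/n$ and $\log^{-\beta}n$. Each is of smaller order than our lower bound on $J_n$. So none of these rates can be matched by a span rule that interpolates.

\section{Further Related Work}

The closest results in generality are finite-dimensional. \citet{muthukumar} bound the error of the best interpolator, \citet{holz} gives a distribution-free bound for ridgeless regression, and \citet{ghosh} trade training loss against test loss for arbitrary linear predictors. We take from these works, and from \citet{cheng}, the idea of optimizing over predictors as in~\eqref{eq:J}. The bounds of the first three have order $\sigma^2n/d$ when $d\gg n$, so they vanish in infinite dimension.

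In infinite dimension, interpolation is known to be inconsistent for the Laplace kernel \citep{rakhlin}, for Sobolev kernels \citep{buchholz}, and for shift-invariant kernels on a grid \citep{beaglehole}. \citet{haas} extend such results to overfitting estimators of nearly minimal Sobolev norm; see also \citet{karhadkar}. \citet{li} exclude polynomial rates for kernel interpolation under eigenvalue decay and embedding assumptions. These results control each large $n$ for their kernels, which Theorem~\ref{thm:main} does not. To our knowledge, no earlier result excludes a polynomial rate for all kernels and distributions, even for the minimum-norm interpolator alone.

\citet{mallinar} classify overfitting by the spectrum, using formulas that treat the features as Gaussian \citep{simon}. For the minimum-norm interpolator, the divergence of the series can be guessed by differentiating those formulas in $\log n$. Our proof does not use them. Sharp excess risk bounds are available for ridge regression \citep{tsigler}, and instance-wise comparisons are available for GD, SGD and spectral filters \citep{wu,kim}. \citet{barzilai} study benign overfitting for norms other than the Euclidean one. Ridge leverage is a standard tool \citep{alaoui}, as is the link between training risk and degrees of freedom \citep{efron}. The one-point update in the proof of Theorem~\ref{thm:spec} is in the spirit of \citet{sollich}.

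\section{Proof Outline}

We treat $\ell_n(\mu)$ as a potential. It can be made to start near one, it must end at zero, and each doubling of the sample lowers it by at most $6J_n/\sigma^2$. This section states the three lemmas behind that argument. Complete proofs are in Appendix~\ref{app:lower}.

\subsection{Preliminaries}

\begin{lemma}\label{lem:lev}
Fix $\mu>0$ and write $\ell_n=\ell_n(\mu)$.
\begin{enumerate}
\item[(i)] $\ell_n=\E[x_1^\top(\Sigma_n+\mu I)^{-1}x_1]$ is nonincreasing in $n$, and $n\ell_n$ is nondecreasing.
\item[(ii)] $\ell_n\le\sum_j\lambda_j/(n\lambda_j+\mu)$. In particular $\ell_n\to0$.
\item[(iii)] $\sum_{n\ge N}(\ell_n-\ell_{2n})/n\ge\ell_{2N}/2$ for every $N\ge1$.
\end{enumerate}
\end{lemma}

\subsection{Reduction to a Ghost Sample}

Draw fresh inputs $x_1',\dots,x_n'$. Write the Gram matrix of all $2n$ inputs as
\[
G=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix},\qquad K_{11}=K .
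\]
Let $V\subseteq\R^{2n}$ be the span of the first $n$ columns of $G$. It consists of the value vectors, on the training and ghost inputs, of the elements of $\spn(x_1,\dots,x_n)$. With $e_i$ the standard basis vectors, define
\[
F=\sum_{i=1}^n\dist^2(e_i,V),\qquad f_n=\frac{\E F}{n},\qquad A=K_{11}^\dagger K_{12}.
\]
The matrix $A^\top$ maps values on the training inputs to values on the ghost inputs.

\begin{lemma}\label{lem:ghost}
We have $J_n\ge\sigma^2f_n$. Moreover, $F\ge n-\rank K$ and $F\ge\frac12\sum_j\min\{1,s_j(A)^2\}$.
\end{lemma}

The truncation at one reflects the freedom of a general span rule. It may decline to fit a noise direction that would do great harm at test time.

\subsection{The Doubling Inequality}

\begin{lemma}\label{lem:double}
For all $n\ge1$ and $\mu>0$,
\[
\text{(a)}\ \ \ell_n(\mu)-\ell_{2n}(\mu)\le6f_n,
\qquad
\text{(b)}\ \ \ell_n(\mu)-\ell_{2n}(\mu)\le\frac1n\,\E\big\|K_{21}(K+\mu I)^{-1}\big\|_F^2 .
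\]
\end{lemma}

The proof factors $G=D(I+M)$, where $D$ is the block diagonal part of $G$. The off-diagonal blocks of $M$ are $A$ and its counterpart with the two samples exchanged. The fall in leverage is the trace of a difference between two resolvents, one of $G$ and one of $D$. Two facts make the bound sharp enough for Theorem~\ref{thm:main}. The term that is linear in $M$ has trace zero, so small singular values of $M$ enter only through their squares. The scaled resolvents are contractions, so a large singular value contributes at most a constant, however large it is. No condition number appears, which is why the design can be arbitrary.

\section{The Effect of Early Stopping}

SGD is usually stopped before it interpolates. \citet{zou} speak of benign overfitting when the training risk is well below the noise level and the excess risk vanishes. For the standard algorithms, this weaker form meets the same barrier.

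A \emph{filter rule} is a possibly randomized rule whose conditional mean given the sample is $X^\top K^\dagger\varphi_n(K)\mathbf y$, for deterministic functions $\varphi_n:[0,\infty)\to[0,1]$ with $\varphi_n(0)=0$. We call it \emph{concave} if each $\varphi_n$ is concave and nondecreasing. Ridge regression, gradient flow and minimum-norm interpolation are concave filter rules.

Suppose that $\|x\|\le R$. Consider GD, or SGD that draws its examples with replacement, started at zero with deterministic stepsizes $0\le\gamma_t\le1/R^2$. After $t$ steps its filter is
\[
1-\prod_{u\le t}(1-\gamma_us/n),\qquad 0\le s\le nR^2 .
\]
This interval contains the spectrum of $K$, and we extend the filter by a constant beyond it. A product of nonnegative nonincreasing affine functions is convex, so the filter is concave. The same holds for any deterministic weighted average of the iterates.

\begin{theorem}[Partial overfitting]\label{thm:filter}
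Let $\hw_n$ be a filter rule.
\begin{enumerate}
\item[(a)] If the rule is concave and $\limsup_n\E\hL_n(\hw_n)<\sigma^2$, then $\sum_n\E\cE(\hw_n)/n=\infty$.
\item[(b)] Suppose that $c_1s/(s+\mu_n)\le\varphi_n(s)\le c_2s/(s+\mu_n)$ on the spectrum of $K$, for constants $c_1,c_2>0$ and a deterministic nonincreasing sequence $\mu_n>0$. Then for every $N$,
\[
\sigma^2-\E\hL_N(\hw_N)\ \le\ \frac{8c_2}{c_1^2}\sum_{n\ge N}\frac{\E\cE(\hw_n)}{n}.
\]
\end{enumerate}
\end{theorem}

Part (b) bounds the amount of overfitting by the remaining area under the learning curve, drawn against $\log n$. For the last iterate of the SGD above, with a constant stepsize $\gamma$ and a nondecreasing number of passes $p_n$, it applies with $\mu_n=1/(\gamma p_n)$, $c_1=1/2$ and $c_2=2$. If the excess risk is then $O(n^{-a})$, the training risk is at least $\sigma^2-O(n^{-a})$.

A single pass through the data, as in \citet{zou}, can be analyzed directly.

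\begin{proposition}[One pass does not overfit in the limit]\label{prop:one}
Let $w_t=w_{t-1}+\gamma_t(y_t-\ip{w_{t-1}}{x_t})x_t$ for $t=1,\dots,n$, with deterministic stepsizes $0\le\gamma_t\le\gamma\le1/\lambda_1$. Every deterministic convex combination $\hw_n$ of $w_0,\dots,w_n$ satisfies
\[
\E\hL_n(\hw_n)\ \ge\ \sigma^2\Big(1-2\sum_j\min\{\gamma\lambda_j,1/n\}\Big).
\]
For fixed $\gamma$, the right-hand side tends to $\sigma^2$.
\end{proposition}

For $\lambda_j\asymp1/(j\log^2(j+1))$ the sum has order $1/\log n$. A visible gap at moderate $n$, like the one reported by \citet{zou} for this spectrum, is therefore possible, but it cannot persist. The proofs for this section are in Appendix~\ref{app:stop}.

\section{Discussion}

For a fixed linear or kernel model, a span rule cannot combine interpolation with a polynomial learning curve. The best regular rates that it can reach are exactly those with $\sum_n\varepsilon_n/n=\infty$. We close with the limits of this statement.

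\paragraph{The role of a fixed feature map.}
Kernels that change with $n$ can interpolate at optimal rates \citep{haas}, so the feature map must be fixed. Separability matters too. Add $\mu\mathbf 1\{x=x'\}$ to a kernel and let the inputs be atomless. The interpolator then agrees with ridge regression off the sample, but the new kernel has no separable feature map.

\paragraph{Moving beyond the span.}
Our results say nothing about coordinatewise adaptive optimizers, non-Euclidean regularizers, or networks that learn their features. They do show that a method which interpolates at a polynomial rate must differ from every fixed-kernel method in some such way.

\paragraph{Other data orders and losses.}
Theorem~\ref{thm:main} covers SGD with reshuffling, but Theorem~\ref{thm:filter} does not. We leave open whether partial overfitting by reshuffled SGD obeys the same barrier. We also leave open the corresponding question for classification error.

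\begin{thebibliography}{99}\small
\bibitem[Alaoui and Mahoney(2015)]{alaoui} A.~El Alaoui and M.~Mahoney. Fast randomized kernel ridge regression with statistical guarantees. \emph{NeurIPS}, 2015.
\bibitem[Bartlett et al.(2020)]{bllt} P.~Bartlett, P.~Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 2020.
\bibitem[Barzilai and Shamir(2026)]{barzilai} D.~Barzilai and O.~Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
\bibitem[Beaglehole et al.(2023)]{beaglehole} D.~Beaglehole, M.~Belkin and P.~Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. \emph{SIAM J. Math. Data Sci.}, 2023.
\bibitem[Belkin et al.(2019)]{brt} M.~Belkin, A.~Rakhlin and A.~Tsybakov. Does data interpolation contradict statistical optimality? \emph{AISTATS}, 2019.
\bibitem[Buchholz(2022)]{buchholz} S.~Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. \emph{COLT}, 2022.
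\bibitem[Cheng et al.(2022)]{cheng} C.~Cheng, J.~Duchi and R.~Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. \emph{COLT}, 2022.
\bibitem[Efron(2004)]{efron} B.~Efron. The estimation of prediction error: covariance penalties and cross-validation. \emph{JASA}, 2004.
\bibitem[Ghosh and Belkin(2023)]{ghosh} N.~Ghosh and M.~Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. \emph{SIAM J. Math. Data Sci.}, 2023.
\bibitem[Haas et al.(2023)]{haas} M.~Haas, D.~Holzm\"uller, U.~von Luxburg and I.~Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.
\bibitem[Halko et al.(2011)]{hmt} N.~Halko, P.-G.~Martinsson and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem[Holzm\"uller(2021)]{holz} D.~Holzm\"uller. On the universality of the double descent peak in ridgeless regression. \emph{ICLR}, 2021.
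\bibitem[Karhadkar et al.(2026)]{karhadkar} K.~Karhadkar, A.~Sietsema, D.~Needell and G.~Mont\'ufar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.
\bibitem[Kim et al.(2026)]{kim} J.~Kim, H.~Fu, P.~Bartlett, J.~Lee and J.~Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
\bibitem[Li et al.(2024)]{li} Y.~Li, H.~Zhang and Q.~Lin. Kernel interpolation generalizes poorly. \emph{Biometrika}, 2024.
\bibitem[Madow(1949)]{madow} W.~Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 1949.
\bibitem[Mallinar et al.(2022)]{mallinar} N.~Mallinar, J.~Simon, A.~Abedsoltan, P.~Pandit, M.~Belkin and P.~Nakkiran. Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. \emph{NeurIPS}, 2022.
\bibitem[Muthukumar et al.(2020)]{muthukumar} V.~Muthukumar, K.~Vodrahalli, V.~Subramanian and A.~Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
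\bibitem[Rakhlin and Zhai(2019)]{rakhlin} A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.
\bibitem[Simon et al.(2023)]{simon} J.~Simon, M.~Dickens, D.~Karkada and M.~DeWeese. The eigenlearning framework: a conservation law perspective on kernel ridge regression and wide neural networks. \emph{TMLR}, 2023.
\bibitem[Sollich(1998)]{sollich} P.~Sollich. Learning curves for Gaussian processes. \emph{NeurIPS}, 1998.
\bibitem[Tsigler and Bartlett(2023)]{tsigler} A.~Tsigler and P.~Bartlett. Benign overfitting in ridge regression. \emph{JMLR}, 2023.
\bibitem[Wu et al.(2025)]{wu} J.~Wu, P.~Bartlett, S.~Kakade, J.~Lee and B.~Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.
\bibitem[Zou et al.(2021)]{zou} D.~Zou, J.~Wu, V.~Braverman, Q.~Gu and S.~Kakade. Benign overfitting of constant-stepsize SGD for linear regression. \emph{COLT}, 2021. arXiv:2103.12692.
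\end{thebibliography}

\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

We write $\E'$ for expectation over the ghost inputs alone.

\subsection{Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
(i) We have
\[
\tr[K(K+\mu I)^{-1}]=\tr[\Sigma_n(\Sigma_n+\mu I)^{-1}]=\sum_{i=1}^nx_i^\top(\Sigma_n+\mu I)^{-1}x_i .
\]
Exchangeability gives the formula for $\ell_n$. Adding a point decreases $(\Sigma_n+\mu I)^{-1}$ and increases $\Sigma_n(\Sigma_n+\mu I)^{-1}=I-\mu(\Sigma_n+\mu I)^{-1}$. This gives both monotonicity claims.

(ii) The function $s\mapsto s/(s+\mu)$ is concave. Jensen's inequality for the spectral measure gives $v_j^\top\Sigma_n(\Sigma_n+\mu I)^{-1}v_j\le u_j/(u_j+\mu)$, where $u_j=v_j^\top\Sigma_nv_j$. Since $\E u_j=n\lambda_j$, a second use of Jensen's inequality gives the bound. It tends to zero by dominated convergence.

(iii) Write $\ell_n-\ell_{2n}=\sum_{m=n}^{2n-1}(\ell_m-\ell_{m+1})$, a sum of nonnegative terms. For $m\ge2N$, the term $\ell_m-\ell_{m+1}$ occurs for every integer $n\in(m/2,m]$. There are at least $m/2$ such $n$, all at least $N$, and each has weight $1/n\ge1/m$. So the series is at least $\frac12\sum_{m\ge2N}(\ell_m-\ell_{m+1})=\ell_{2N}/2$.
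\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ghost}]
Define $Y\in\R^{2n}$ by $Y_i=y_i-\ip{w_0}{x_i}$ and $Y_{n+i}=f^*(x_i')-\ip{w_0}{x_i'}$ for $i\le n$. For $w\in\cW_n$, let $z(w)\in V$ be the value vector of $w-w_0$. Then
\begin{equation}\label{eq:ghost}
\hL_n(w)+\cE(w)=\frac1n\,\E'\|Y-z(w)\|^2\ \ge\ \frac1n\,\E'\dist^2(Y,V).
\end{equation}
Given all $2n$ inputs, the first $n$ coordinates of $Y$ are independent with variances at least $\sigma^2$, and the others are constant. So the conditional mean of $\dist^2(Y,V)$ is at least $\sigma^2F$. This proves $J_n\ge\sigma^2f_n$.

Let $\Pi_V$ be the orthogonal projection onto $V$. Then $F=n-\sum_{i\le n}\|\Pi_Ve_i\|^2\ge n-\dim V$, and $\dim V\le\rank K$.

The range of $K_{12}$ lies in the range of $X$, which is the range of $K_{11}$. Hence $K_{11}A=K_{12}$, and $V$ is contained in the graph $\{(u,A^\top u):u\in\R^n\}$. For $z\in\R^n$,
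\[
\min_u\big\{\|u-z\|^2+\|A^\top u\|^2\big\}=z^\top AA^\top(I+AA^\top)^{-1}z .
\]
Summing over the standard basis of $\R^n$ gives $F\ge\sum_js_j(A)^2/(1+s_j(A)^2)$. Finally, $t/(1+t)\ge\frac12\min\{1,t\}$ for $t\ge0$.
\end{proof}

\subsection{The Doubling Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
Let $A'=K_{22}^\dagger K_{21}$, which has the same law as $A$. Put
\[
D=\begin{pmatrix}K_{11}&0\\0&K_{22}\end{pmatrix},\qquad
M=\begin{pmatrix}0&A\\A'&0\end{pmatrix},
\]
so that $G=D+DM$. Define
\[
P=\mu(G+\mu I)^{-1},\qquad P_0=\mu(D+\mu I)^{-1},\qquad
\Phi=(D+\mu I)^{-1}D,\qquad \Delta=P-P_0 .
\]
The matrices $P$, $P_0$ and $\Phi$ lie between $0$ and $I$, so $\|\Delta\|\le1$. By~\eqref{eq:lev},
\begin{equation}\label{eq:trace}
\E\tr\Delta=2n\big(\ell_n(\mu)-\ell_{2n}(\mu)\big).
\end{equation}
Since $G+\mu I=(D+\mu I)(I+\Phi M)$, we have $(I+\Phi M)P=P_0$, that is,
\begin{equation}\label{eq:delta}
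\Delta=-\Phi MP .
\end{equation}
The matrices $\Phi$ and $P_0$ are block diagonal. So if $M'$ has zero diagonal blocks, then $\tr(\Phi M'P_0)=0$, and therefore
\begin{equation}\label{eq:cancel}
\tr(\Phi M'P)=\tr(\Phi M'\Delta).
\end{equation}

(a) Let $Q=\sum_j\min\{1,s_j(M)^2\}$. From~\eqref{eq:delta} and $\|\Delta\|\le1$ we get $s_j(\Delta)\le\min\{1,s_j(M)\}$. Hence $\|\Delta\|_F^2\le Q$.

Split the singular value decompositions of $A$ and $A'$ at the level $1$. This gives $M=M_0+M_1$, where both parts have zero diagonal blocks, $\|M_0\|\le1$, and $\|M_0\|_F^2+\rank M_1=Q$. By~\eqref{eq:cancel},
\[
|\tr(\Phi M_0P)|\le\|M_0\|_F\|\Delta\|_F\le Q .
\]
The matrix $\Phi M_1P=-\Delta-\Phi M_0P$ has operator norm at most $2$ and rank at most $Q$. So its trace is at most $2Q$ in absolute value. Together with~\eqref{eq:delta}, these two bounds give $\tr\Delta\le3Q$.

The singular values of $M$ are those of $A$ and $A'$. So Lemma~\ref{lem:ghost} gives $\E Q\le4\,\E F=4nf_n$, and (a) follows from~\eqref{eq:trace}.

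(b) By~\eqref{eq:delta} and~\eqref{eq:cancel},
\[
\tr\Delta=-\tr(\Phi M\Delta)\le\|\Phi M\|_F\|\Delta\|_F\le\|\Phi M\|_F^2 .
\]
The two nonzero blocks of $\Phi M$ are $(K_{11}+\mu I)^{-1}K_{12}$ and $(K_{22}+\mu I)^{-1}K_{21}$, and they have the same law. Now use~\eqref{eq:trace}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The first inequality is Lemma~\ref{lem:ghost} combined with Lemma~\ref{lem:double}(a). For the second it suffices to show that
\begin{equation}\label{eq:fdiv}
\sum_{n\ge1}\frac{f_n}{n}=\infty .
\end{equation}
Let $\rho_n=\E[\rank K]/n$. By monotone convergence, $\rho_n=\lim_{\mu\downarrow0}\ell_n(\mu)$. So $\rho_n$ is nonincreasing by Lemma~\ref{lem:lev}(i).

If $\rho_N<1/2$ for some $N$, then Lemma~\ref{lem:ghost} gives $f_n\ge1-\rho_n>1/2$ for all $n\ge N$, and~\eqref{eq:fdiv} holds.

Otherwise, Lemmas~\ref{lem:double}(a) and~\ref{lem:lev}(iii) give $\sum_{n\ge N}f_n/n\ge\ell_{2N}(\mu)/12$ for all $N$ and $\mu$. Letting $\mu\downarrow0$ shows that every tail of the series is at least $\rho_{2N}/12\ge1/24$. So the series diverges. \qed

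\subsection{Proof of Theorem~\ref{thm:as}}

For $S\subseteq\{1,\dots,2n\}$, let $\R^S$ be the corresponding coordinate subspace. With $Y$ as in~\eqref{eq:ghost}, define for $t\in[1,\infty]$
\[
U_t=\min_S\big\{t|S|+\sigma^{-2}\dist^2(Y,V+\R^S)\big\},
\]
where only $S=\emptyset$ is allowed when $t=\infty$. For $z\in V$ and finite $t$, the choice $S=\{i:|Y_i-z_i|>\sigma\}$ shows that $t\sum_i\min\{(Y_i-z_i)^2,\sigma^2\}\ge\sigma^2U_t$. So for all $w\in\cW_n$,
\begin{equation}\label{eq:U}
\hL_n(w)+\cE(w)\ge\frac{\sigma^2}{n}\E'U_\infty,\qquad
t\big(\hL^{\rm c}_n(w)+\cE^{\rm c}(w)\big)\ge\frac{\sigma^2}{n}\E'U_t .
\end{equation}

\emph{The noise.} Condition on all inputs and fix $S$. The projection of $Y/\sigma$ onto $(V+\R^S)^\perp$ has the form $b+B\boldsymbol\zeta$, where $b$ is constant, $\boldsymbol\zeta\sim\cN(0,I_n)$, and $B$ consists of the first $n$ columns of the projection matrix. Thus $\|B\|\le1$ and $\|B\|_F^2\ge F-|S|$. A Gaussian integral, together with $1+u\ge2^u$ on $[0,1]$, gives
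\[
\E\,e^{-\|b+B\boldsymbol\zeta\|^2/2}\le\det(I+B^\top B)^{-1/2}\le2^{-(F-|S|)/2}.
\]
Summing over $S$,
\[
\E\big[e^{-U_t/2}\mid\text{inputs}\big]\le2^{-F/2}\big(1+\sqrt2\,e^{-t/2}\big)^{2n}
\le\exp\Big(-\tfrac12\big(F\log2-6ne^{-t/2}\big)\Big).
\]
Since $u_+\le2e^{u/2}$, we obtain $\E(F\log2-6ne^{-t/2}-U_t)_+\le2$.

\emph{The inputs.} Fix $i\le2n$. Let $V_i$ be the span of $e_i$ and of the columns of $G$ with index $j\le n$, $j\ne i$. This space does not depend on the $i$th input. Both $V$ and $V_i$ have codimension at most one in $V+\R e_i$. So replacing $V$ by $V_i$ changes $F$ by at most $1$, and resampling one input changes $F$ by at most $2$. The Efron--Stein inequality gives $\Var F\le4n$.

\emph{Conclusion.} The last two steps and Jensen's inequality give
\[
\E\Big(f_n\log2-6e^{-t/2}-\frac1n\E'U_t\Big)_+\le\frac4{\sqrt n}.
\]
Take $t=\infty$, or $t=4\log\log n$ for $n\ge16$. In both cases these positive parts, divided by $n$, have a finite sum almost surely. Also $\sum_ne^{-t/2}/n<\infty$. By~\eqref{eq:fdiv}, $\sum_n\E'U_t/n^2=\infty$ almost surely, and~\eqref{eq:U} completes the proof. \qed

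\subsection{Proofs of Theorem~\ref{thm:spec} and Corollary~\ref{cor:ex}}

Take $\mu=16\alpha T_k$. By Lemma~\ref{lem:lev}, every $m\ge n$ satisfies $\ell_m(\mu)\le k/n+T_k/\mu\le1/(8\alpha)$.

Fix $m$ with $n\le m<2n$. Let $\Gamma=(\Sigma_{m-1}+\mu I)^{-1}$, let $x,x'$ be two fresh inputs, and put
\[
a=x^\top\Gamma x,\qquad a'=x'^\top\Gamma x',\qquad b=x^\top\Gamma x',\qquad
g=\tr(H\Gamma),\qquad q=\tr(H\Gamma H\Gamma).
\]
By the Sherman--Morrison formula, $\ell_m=\E[a/(1+a)]$ and $\ell_{m+1}=\E[\tilde a/(1+\tilde a)]$, where $\tilde a=a-b^2/(1+a')\in[0,a]$. Hence
\[
\ell_m-\ell_{m+1}=\E\frac{b^2}{(1+a')(1+a)(1+\tilde a)}\ \ge\ \E\frac{b^2}{(1+a+a')^3}.
\]
Given $\Gamma$, we have $\E b^2=q$, and Assumption~\ref{ass:fourth} gives $\E[b^2a]=\E[b^2a']\le\alpha gq$. Jensen's inequality under the weight $b^2/q$ then yields
\begin{equation}\label{eq:step}
\ell_m-\ell_{m+1}\ \ge\ \E\frac{q}{(1+2\alpha g)^3}\ \ge\ \frac1{27}\,\E\big[q\,\mathbf 1\{g\le1/\alpha\}\big].
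\end{equation}

Given $\Gamma$, we also have $\E a=g$ and $\E a^2\le\alpha g^2$. By Cauchy--Schwarz, $\E[a/(1+a)\mid\Gamma]\ge g/(1+\alpha g)$. Therefore $\Pr(g>1/\alpha)\le2\alpha\ell_m\le1/4$.

Next, $q=\|H^{1/2}\Gamma H^{1/2}\|_F^2\ge\sum_j\lambda_j^2(v_j^\top\Gamma v_j)^2$, and $v_j^\top\Gamma v_j\ge1/(v_j^\top\Sigma_{m-1}v_j+\mu)$. For each $j$, Markov's inequality gives $v_j^\top\Sigma_{m-1}v_j\le8n\lambda_j$ with probability at least $3/4$. So~\eqref{eq:step} implies
\[
\ell_m-\ell_{m+1}\ \ge\ \frac1{54}\sum_j\frac{\lambda_j^2}{(8n\lambda_j+\mu)^2}
\ \ge\ \frac{1}{54\,(24\alpha)^2n^2}\sum_j\min\Big\{1,\frac{n\lambda_j}{T_k}\Big\}^2 .
\]
Summing over the $n$ values of $m$ and applying Theorem~\ref{thm:main} proves Theorem~\ref{thm:spec}.

For the corollary take $k=\lfloor n/(16\alpha)\rfloor$. In the first case, $n\lambda_j\gtrsim T_k$ for all $j\le k$. In the second case, $T_k\asymp\log^{1-\beta}n$, so $n\lambda_j\gtrsim T_k$ for all $j\le n/\log n$. \qed

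\section{Proof of the Upper Bound}

This section proves Theorem~\ref{thm:upper}. The split into head and tail follows \citet{bllt} and \citet{tsigler}. Constants may depend on the sequence $(\varepsilon_n)$.

\paragraph{The spectrum.}
Let $d_m=\lceil2^m\varepsilon_{2^m}\rceil$ and $q_m=2^{-m}d_m$. Choose $m_0$ so that $q_m\le1/2$ for $m\ge m_0$ and $\sqrt n\,\varepsilon_n$ is nondecreasing for $n\ge2^{m_0}$. Then $\varepsilon_n\ge c/\sqrt n$ and $\varepsilon_{2^m}\le q_m\le C\varepsilon_{2^m}$. Cauchy condensation gives $\sum_mq_m=\infty$.

Set $\tau_{m_0}=1$ and $\tau_{m+1}=(1-q_m)\tau_m$, so that $\tau_m\to0$. For each $m\ge m_0$, give $H$ a block of $d_m$ eigenvalues equal to $2^{-m}\tau_m$. The blocks with index at least $m$ have total trace $\sum_{l\ge m}q_l\tau_l=\tau_m$. In particular $\tr H=1$.

For large $n$, choose $m$ with $4n\le2^m<8n$, and write $p=2^m$ and $\tau=\tau_m$. Let $k$ be the number of eigenvalues in the blocks before $m$. Regularity gives $\varepsilon_{2^l}\le2^{(m-l)/2}\varepsilon_n$ for $m_0\le l<m$, and $\varepsilon_{2^l}\le\varepsilon_n$ for $l\ge m$. Summing geometric series,
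\begin{equation}\label{eq:spectrum}
k\le Cn\varepsilon_n,\qquad T_k=\tau,\qquad \lambda_{k+1}=\frac\tau p,\qquad
\sum_{j>k}\lambda_j^2\le\frac{C\tau^2\varepsilon_n}{n}.
\end{equation}

\paragraph{The tail Gram matrix.}
Write $Xv_j=\sqrt{\lambda_j}\,z_j$ with independent $z_j\sim\cN(0,I_n)$, and let $W=\sum_{j>k}\lambda_jz_jz_j^\top$. We claim that
\begin{equation}\label{eq:W}
\E\|W\|^4\le C\tau^4,\qquad \E\|W^{-1}\|^4\le C\tau^{-4}.
\end{equation}
We use systematic sampling \citep{madow}. Partition $[0,p)$ into consecutive half-open intervals of lengths $p\lambda_j/\tau\le1$, for $j>k$. For $u$ uniform on $[0,1)$, let $S(u)$ index the intervals that meet $u+\mathbb Z$. This set has exactly $p$ elements, and it contains $j$ with probability $p\lambda_j/\tau$. Hence
\[
W=\frac\tau p\int_0^1\sum_{j\in S(u)}z_jz_j^\top\,du .
\]
Both $\|W\|^4$ and $\|W^{-1}\|^4$ are convex functions of a positive definite matrix. By Jensen's inequality it suffices to prove~\eqref{eq:W} for $(\tau/p)\,\Xi\Xi^\top$, where $\Xi$ is an $n\times p$ standard Gaussian matrix. Since $p\ge4n$, this follows for large $n$ from the standard bounds
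\[
\Pr\big(\|\Xi\|\ge\sqrt n+\sqrt p+t\big)\le e^{-t^2/2},\qquad
\Pr\Big(\|\Xi^\dagger\|\ge\frac{e\sqrt p}{p-n+1}\,t\Big)\le t^{-(p-n+1)}\qquad(t\ge1).
\]
The second is Proposition~10.4 of \citet{hmt}.

\paragraph{The variance error.}
The matrix $K\succeq W$ is almost surely invertible, so $\hw_n$ interpolates. The noise contributes $\sigma^2\E\|H^{1/2}X^\top K^{-1}\|_F^2$ to the excess risk.

Let $Z=(z_1,\dots,z_k)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $B=Z^\top W^{-1}Z$. By the Woodbury identity, the first $k$ rows of $H^{1/2}X^\top K^{-1}$ form the matrix $(\Lambda^{-1}+B)^{-1}Z^\top W^{-1}$. Its squared Frobenius norm is at most
\[
\|W^{-1}\|\tr\big[(\Lambda^{-1}+B)^{-1}B(\Lambda^{-1}+B)^{-1}\big]
\le\|W^{-1}\|\tr B^{-1}
\le\|W^{-1}\|\,\|W\|\tr\big[(Z^\top Z)^{-1}\big].
\]
The matrices $Z$ and $W$ are independent, and $\E\tr[(Z^\top Z)^{-1}]=k/(n-k-1)$. By~\eqref{eq:spectrum} and~\eqref{eq:W}, the expectation is at most $C\varepsilon_n$ for large $n$.

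The remaining rows contribute at most $\|W^{-1}\|^2\sum_{j>k}\lambda_j^2\|z_j\|^2$. By Cauchy--Schwarz, \eqref{eq:spectrum} and~\eqref{eq:W}, this has expectation at most $Cn\tau^{-2}\sum_{j>k}\lambda_j^2\le C\varepsilon_n$.

\paragraph{The bias error.}
The bias is $u^\top Hu$, where $u$ is the projection of $w^*$ onto the null space of $X$. Since $\Sigma_nu=0$,
\[
\E\,u^\top Hu\le\|w^*\|^2\,\E\|H-\Sigma_n/n\|_F
\le\|w^*\|^2\sqrt{\E\|x\|^4/n}
\le\|w^*\|^2\sqrt{3/n}\le C\|w^*\|^2\varepsilon_n .
\]
Adding the two errors proves the theorem. \qed

\section{Proofs for Early Stopping}\label{app:stop}

Suppose that a rule has fitted values $S\mathbf y+s_0$, where the matrix $S$ and the vector $s_0$ depend only on the inputs. The noise condition, Cauchy--Schwarz and Jensen's inequality give
\begin{equation}\label{eq:train}
\E\hL_n\ \ge\ \frac{\sigma^2}{n}\,\E\|I-S\|_F^2\ \ge\ \sigma^2\Big(1-\frac{\E\tr S}{n}\Big)^2\ \ge\ \sigma^2\Big(1-\frac{2\,\E\tr S}{n}\Big).
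\end{equation}

\subsection{Proof of Theorem~\ref{thm:filter}}

Both risks are convex, so we may replace the rule by its conditional mean. Then~\eqref{eq:train} holds with $S=\varphi_n(K)$.

Suppose that $\varphi_n(s)\ge c\,s/(s+\mu)$ on the spectrum of $K$. Let $(s_j,u_j)$ be the eigenpairs of $K$, and note that $K_{21}u_j=0$ when $s_j=0$. The noise alone gives
\[
\E\cE(\hw_n)\ge\frac{\sigma^2}{n}\,\E\sum_{j:\,s_j>0}\frac{\varphi_n(s_j)^2}{s_j^2}\|K_{21}u_j\|^2
\ge\frac{c^2\sigma^2}{n}\,\E\big\|K_{21}(K+\mu I)^{-1}\big\|_F^2 .
\]
If this holds for all $n\ge N$ with the same $c$ and $\mu$, then Lemma~\ref{lem:double}(b) and Lemma~\ref{lem:lev}(iii) and~(i) give
\begin{equation}\label{eq:area}
\sum_{n\ge N}\frac{\E\cE(\hw_n)}{n}\ \ge\ \frac{c^2\sigma^2}{2}\,\ell_{2N}(\mu)\ \ge\ \frac{c^2\sigma^2}{4}\,\ell_N(\mu).
\end{equation}

(a) By~\eqref{eq:train}, there are $\theta>0$ and $N_0$ such that $\E\tr\varphi_n(K)\ge\theta n$ for all $n\ge N_0$. Fix $N\ge N_0$. The function $\ell_N$ is continuous and tends to zero at infinity. Its limit at zero is $\rho_N\ge\theta$. So there is $\mu>0$ with $\ell_N(\mu)=\theta/4$.

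Let $n\ge N$. Monotonicity of $\varphi_n$ gives $\varphi_n(s)\le\varphi_n(\mu)+2s/(s+\mu)$ for all $s\ge0$. Averaging over the spectrum of $K$ gives
\[
\theta\le\varphi_n(\mu)+2\ell_n(\mu)\le\varphi_n(\mu)+\theta/2 .
\]
So $\varphi_n(\mu)\ge\theta/2$, and concavity gives $\varphi_n(s)\ge\frac\theta2\min\{1,s/\mu\}\ge\frac\theta2\,s/(s+\mu)$. By~\eqref{eq:area}, the tail of the series from $N$ is at least $\sigma^2\theta^3/64$. This holds for every $N\ge N_0$, so the series diverges.

(b) By~\eqref{eq:train}, $\sigma^2-\E\hL_N(\hw_N)\le2c_2\sigma^2\ell_N(\mu_N)$. Since $\mu_n\le\mu_N$ for $n\ge N$, inequality~\eqref{eq:area} applies with $c=c_1$ and $\mu=\mu_N$. Combining the two gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

The iterate $w_t$ is affine in $\mathbf y$. For $i\le t$, the coefficient of $y_i$ in $\ip{w_t}{x_i}$ is
\[
\gamma_i\,x_i^\top(I-\gamma_tx_tx_t^\top)\cdots(I-\gamma_{i+1}x_{i+1}x_{i+1}^\top)\,x_i ,
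\]
and for $i>t$ it is zero. By independence, the matrix $S$ associated with $w_t$ satisfies
\[
\E\tr S=\sum_j\sum_{i\le t}\gamma_i\lambda_j\prod_{u=i+1}^t(1-\gamma_u\lambda_j)
=\sum_j\Big(1-\prod_{u\le t}(1-\gamma_u\lambda_j)\Big)
\le\sum_j\min\{1,n\gamma\lambda_j\}.
\]
The same bound holds for a convex combination of iterates, and~\eqref{eq:train} gives the stated inequality. The limit follows from $\tr H<\infty$ by dominated convergence. \qed

\end{document}
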